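# The optimal number of real matrix–vector products in iteration methods for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The preconditioned triangular splitting (PTS) method of Huang, Xu and Cui solves $(W+iT)x=b$ in real arithmetic in order to save work. We study how much can be saved. A real positive definite preconditioner is fixed, arithmetic is exact, and the cost is the number of products of a real vector with a real combination of $W$ and $T$. Let $A$ be the preconditioned matrix. First, we prove that the cheapest stationary cycle with iteration matrix $O(\|I-A\|^k)$ uses exactly $2k+1$ products. The minimum is exactly $3k$ if the iteration matrix must be complex linear. Thus Gauss's three-multiplication formula is optimal for complex linear cycles, and a triangular splitting beats it. Second, suppose that the field of values of $A$ lies in a given ellipse or triangle not containing the origin. We find the optimal worst-case convergence factor per product among all methods that form their vectors by real linear combinations. For the disc $|z-1|\le\delta$ it is $(\delta/(2-\delta))^{1/2}$, whereas complex Krylov methods with Gauss's formula cannot improve on $\delta^{1/3}$.

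**Keywords** Complex symmetric linear systems · Triangular splitting · Real arithmetic · Lower bounds · Optimal convergence factor

**Mathematics Subject Classification** 65F10 · 65Y20 · 68Q17

## 1 Introduction

We are concerned with the cost of solving

$$Ax\equiv(W+iT)x=b, \tag{1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric. With $x=u+iv$ and $b=p+iq$, the system reads

$$\mathcal A\begin{pmatrix}u\\ v\end{pmatrix}\equiv\begin{pmatrix}W&-T\\ T&W\end{pmatrix}\begin{pmatrix}u\\ v\end{pmatrix}=\begin{pmatrix}p\\ q\end{pmatrix}. \tag{2}$$

Two families of methods are available when $W$ is positive definite and $T$ is positive semidefinite. The first iterates on complex vectors. It includes the PMHSS method of Bai et al. [2] and the TTSCSP method of Salkuyeh and Siahkolaei [16]. The second works with (2); see Axelsson and Kucherov [1], Benzi and Bertaccini [3], and the PGSOR method of Hezari et al. [10]. Huang et al. [11] added the following member to the second family.

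**The PTS iteration method** (see [11]) For $\alpha,\beta>0$ and $k=0,1,\dots$, solve

$$\begin{cases}(\alpha W+T)u^{(k+1)}=(\alpha T-W)v^{(k)}+\alpha p+q,\\ (\beta T+W)v^{(k+1)}=(\beta W-T)u^{(k+1)}+q-\beta p.\end{cases}$$

PTS has the spectral radius of TTSCSP, so its advantage lies in the cheaper arithmetic. In the inexact variants of [11], the subsystems are solved by preconditioned conjugate gradients (PCG). The work then consists of real preconditioner solves and products with real combinations of $W$ and $T$. In this setting the advantage is less clear: on the finest grid of [11, Table 11], inexact PTS is slower than inexact TTSCSP. We therefore ask how much real arithmetic can gain at best.

The natural benchmark is Gauss's formula, which computes $Ax$ with three real products. Three multiplications are necessary for one complex product [18]; Dai et al. [7] treat related questions for matrix multiplication and inversion. Caday's recent 2M algorithm [5] concerns a different task, the multiplication of two complex matrices. Known optimality results for Chebyshev-type methods [8, 14] take a whole product with the coefficient matrix as the unit of cost. Savings from real arithmetic are known for shifted real symmetric matrices [9], whose field of values is a segment. We allow arbitrary noncommuting $W$ and $T$ and obtain two results.

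* A stationary cycle whose iteration matrix vanishes to order $k$ at $A=I$ needs $2k+1$ real products, and a triangular splitting with Gauss's three matrices attains this number. A cycle with a complex linear iteration matrix needs $3k$, however it is implemented (Theorems 2.1, 3.1 and 3.2).
* If the field of values lies in a given ellipse or triangle not containing $0$, the optimal worst-case residual after $N$ real products is $\Theta(\gamma^N)$ for an explicit $\gamma$ (Theorem 4.1). The lower bound allows adaptive coefficients. It therefore covers the inexact PTS method and its minimum residual variant when the two subsystems share a preconditioner.

Section 2 fixes the cost model and constructs the new splitting. Section 3 proves the lower bounds for stationary cycles. The optimal convergence factor is derived in Sect. 4 and evaluated for several classes in Sect. 5. Section 6 states what remains open.

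Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $F(A)=\{x^*Ax:\|x\|=1\}$. Real parts and conjugates of matrices are taken entrywise. If $A$ is complex symmetric, then $x^*Ax=u^TAu+v^TAv$. Hence $F(A)$ is the convex hull of the values $y^TAy$ at real unit vectors $y$.

## 2 The alternating triangular splitting (ATS) iteration method

Let $M$ be a real symmetric positive definite preconditioner. A *real product* is an evaluation of

$$y\mapsto M^{-1}(aW+cT)y,\qquad y\in\mathbb R^n,\quad a,c\in\mathbb R.$$

The vectors $M^{-1}p$ and $M^{-1}q$ are given. We do not charge for real linear combinations of vectors or for forming $aW+cT$. A PCG step for either PTS subsystem costs one real product.

Passing to $M^{-1/2}AM^{-1/2}$, we take $M=I$ in Sects. 2–4. In the original variables, residuals are then measured in the $M^{-1}$-norm. We may also multiply (1) by any nonzero complex number, since this preserves the real spans of $W,T$ and of $p,q$.

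Write $I-A=Z=X+iY$ with $X,Y$ real. Up to free operations, a real product is a product with a real combination of $X$ and $Y$. Gauss's formula turns $x=b+Zx$ into

$$u=p+X(u+v)-(X+Y)v,\qquad v=q+X(u+v)-(X-Y)u. \tag{3}$$

If the order of the two updates is reversed after each sweep, the last product of one sweep serves again in the next. A similar reuse in forward and backward relaxation appears in [6].

**The ATS iteration method** Given $u,v$, set $h=(X+Y)v$. For $j=1,2,\dots$, compute $g=X(u+v)$ and then, from left to right,

$$\begin{cases}u\leftarrow p+g-h,\quad h\leftarrow(X-Y)u,\quad v\leftarrow q+g-h,& j\text{ odd},\\ v\leftarrow q+g-h,\quad h\leftarrow(X+Y)v,\quad u\leftarrow p+g-h,& j\text{ even}.\end{cases}$$

**Remark 2.1** The odd and even sweeps are splitting iterations for (2), with splitting matrices

$$\begin{pmatrix}I&0\\ X-Y&I\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}I&X+Y\\ 0&I\end{pmatrix}.$$

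If (1) is first multiplied by $\alpha-i$ and $M=\alpha W+T$, then $X=0$ and the odd sweep is the PTS sweep with $\beta=1/\alpha$.

**Theorem 2.1** *Let $Ax^*=b$ and $\delta=\|I-A\|$. Then $k$ ATS sweeps use $2k+1$ real products, and*

$$\|x^{(k)}-x^*\|\le\Big(\delta\sqrt{1+2(1+\delta)^2}\Big)^k\|x^{(0)}-x^*\|.$$

*Proof* There is one initial product and there are two per sweep. An odd sweep starts with $h=(X+Y)v$. By (3), it changes the error $e=e_u+ie_v$ into

$$e_u^+=\operatorname{Re}(Ze),\qquad e_v^+=X(e_u+e_v)-(X-Y)e_u^+.$$

Since $X=\operatorname{Re}Z$ and $X\pm Y=\operatorname{Re}((1\mp i)Z)$, we have $\|X\|\le\delta$ and $\|X\pm Y\|\le\sqrt2\,\delta$. Therefore $\|e_u^+\|\le\delta\|e\|$ and $\|e_v^+\|\le\sqrt2\,\delta(1+\delta)\|e\|$.

An even sweep gives $e_v^+=\operatorname{Im}(Ze)$ and $e_u^+=X(e_u+e_v)-(X+Y)e_v^+$, and the same estimates apply. □

## 3 Lower bounds for stationary iteration methods

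A *cycle* computes $(u^+;v^+)$ from $u,v,p,q$ by real products and real linear combinations. Its coefficients are independent of the data and of $n$, and it must leave every solution of (2) fixed. Thus

$$\begin{pmatrix}u^+\\ v^+\end{pmatrix}=\mathcal G\begin{pmatrix}u\\ v\end{pmatrix}+\mathcal R\begin{pmatrix}p\\ q\end{pmatrix},\qquad \mathcal G=I-\mathcal R\mathcal A, \tag{4}$$

where $\mathcal G$ and $\mathcal R$ are $2\times2$ arrays of polynomials in the noncommuting variables $X,Y$.

The cycle has *order $k$* if $\mathcal G(tX,tY)=O(t^k)$ as $t\to0$ for all real symmetric $X,Y$. It is *complex linear* if $\mathcal G$ always represents a complex linear map of $u+iv$. Every cycle written in complex arithmetic without conjugation has this property. Examples are PMHSS and TTSCSP in residual correction form with fixed polynomial inner solvers.

### 3.1 Arbitrary cycles

A polynomial that vanishes at all pairs of real symmetric matrices is zero. Indeed, suppose it has degree $d$. On the Euclidean space with the words of length at most $d$ as orthonormal basis, let $S_X,S_Y$ prepend a letter and annihilate the words of length $d$. Evaluate the polynomial at $S_X+S_X^T$, $S_Y+S_Y^T$ and apply it to the empty word. The component of length $d$ is the leading homogeneous part of the polynomial, which is nonzero.

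Consequently (4) is a formal identity, and order $k$ means that all words in $\mathcal G$ have length at least $k$. We write $\operatorname{ord}f$ for the length of the shortest word in $f$, with $\operatorname{ord}0=\infty$.

We use left derivatives, as in Nisan's method for noncommutative lower bounds [15]. They are defined by $f=f(0)+X\,\partial_Xf+Y\,\partial_Yf$, and each satisfies

$$\partial(fg)=(\partial f)g+f(0)\,\partial g. \tag{5}$$

Run the cycle with $b=0$. Each computed vector has the form $f_1u+f_2v$, and we identify it with the polynomial row $(f_1,f_2)$. Let the products be $G_1w_1,\dots,G_Nw_N$, where each $G_l$ is a nonzero real combination of $X,Y$. Put

$$\mathcal S=\operatorname{span}_{\mathbb R}\{u,v,G_1w_1,\dots,G_Nw_N\}.$$

This space contains the rows of $\mathcal G$ and every $w_l$. In particular it is closed under both derivatives.

**Theorem 3.1** *For $k\ge1$, the least number of real products in a cycle of order $k$ is $2k+1$.*

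*Proof* Theorem 2.1 gives the upper bound. For the lower bound, let $\mathcal C$ be the space of rows $r_0+r\mathcal A$, where $r_0$ is a constant row and $r$ a polynomial row. By (5), $\mathcal C$ is closed under derivatives. By (4), it contains the rows $g_1,g_2$ of $\mathcal G$. Hence

$$\partial_X^jg_1,\ \partial_X^jg_2\in\mathcal S\cap\mathcal C,\qquad 0\le j\le k. \tag{6}$$

Substitute the scalars $X=t$, $Y=0$. At $t=1$ we have $\mathcal A=0$ and $\mathcal G=I$, so $g_1(t,0)$ and $g_2(t,0)$ are independent over $\mathbb R(t)$. The rows in (6) become $t^{-j}g_1(t,0)$ and $t^{-j}g_2(t,0)$, which are therefore independent over $\mathbb R$. Thus $\dim(\mathcal S\cap\mathcal C)\ge2k+2$.

The first nonzero product has the form $(aX+cY)w$ with a constant row $w$. Suppose that it equals $r_0+r\mathcal A$. We have

$$\mathcal A=(1-X)I-YJ,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Hence $\deg(r\mathcal A)=\deg r+1$, and $r$ is a nonzero constant row. Comparing coefficients gives $r=-aw$ and $rJ=-cw$. This is impossible, because $J$ has no real eigenvector. So $\mathcal S\not\subset\mathcal C$, and $N+2\ge\dim\mathcal S\ge2k+3$. □

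### 3.2 Complex linear cycles

**Theorem 3.2** *For $k\ge1$, the least number of real products in a complex linear cycle of order $k$ is $3k$.*

*Proof* Applying $x\leftarrow b+Zx$ a total of $k$ times by (3) gives the upper bound.

For the lower bound, complexify $\mathcal S$. Use the free variables $Z=X+iY$ and $\bar Z=X-iY$, with left derivatives $\partial$ and $\bar\partial$, and the generators $x=u+iv$ and $\bar x=u-iv$. By assumption the output is $gx$ for a complex polynomial $g$ with $\operatorname{ord}g\ge k$. Comparing coefficients of $x$ in (4) shows that $g=1+r(1-Z)$ for some polynomial $r$.

Let $\mathcal V$ consist of the polynomials

$$f=\phi(f)+r(1-Z),\qquad \phi(f)\in\mathbb C,$$

for which $fx\in\mathcal S_{\mathbb C}$. Here $\phi(f)$ is the value of $f$ at $Z=\bar Z=1$. By (5), $\mathcal V$ is closed under $\partial$ and $\bar\partial$. If $f(0)=0$, then $r(0)=-\phi(f)$, and (5) gives

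$$\phi(\partial f)=\phi(f),\qquad\phi(\bar\partial f)=0. \tag{7}$$

For $1\le j\le k$, choose $f_j\in\mathcal V$ of least degree subject to $\phi(f_j)=1$ and $\operatorname{ord}f_j\ge j$. This is possible because $g$ satisfies both conditions. The degrees of the $f_j$ are nondecreasing. We claim that

$$\sum_{j=1}^k(a_j\,\partial f_j+c_j\,\bar\partial f_j)=0\quad\Longrightarrow\quad a_1=\dots=a_k=0. \tag{8}$$

Let $h_m\in\mathcal V$ be the sum of the terms with $j\le m$. Then $\deg h_m<\deg f_m$. Since $-h_m$ is the sum of the remaining terms, $\operatorname{ord}h_m\ge m$. The minimality of $f_m$ forces $\phi(h_m)=0$. By (7), this says $a_1+\dots+a_m=0$ for every $m$, which proves (8).

Let $d=\dim\operatorname{span}\{\bar\partial f_j\}$. By (8), the $f_j$ are independent, and the polynomials $\partial f_j,\bar\partial f_j$ together span a space of dimension $k+d$.

Write $G_l=\nu_lZ+\bar\nu_l\bar Z$, where $\nu_l\ne0$. Define $\Gamma$ on $\mathbb C^N$ by $\Gamma o=\sum_lo_lw_l$. Every $f\in\operatorname{span}\{f_j\}$ has zero constant term. Hence $fx=\sum_lo_l(f)G_lw_l$ for a linear map $o$, which is necessarily injective. Differentiation gives

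$$(\partial f)x=\sum_l\nu_lo_l(f)w_l,\qquad(\bar\partial f)x=\sum_l\bar\nu_lo_l(f)w_l. \tag{9}$$

So the range of $\Gamma$ contains a $(k+d)$-dimensional space of polynomial multiples of $x$. As the $w_l$ are real, it also contains the conjugate space, which consists of multiples of $\bar x$. Thus $\operatorname{rank}\Gamma\ge2(k+d)$.

Finally, $\bar\partial$ annihilates a $(k-d)$-dimensional subspace of $\operatorname{span}\{f_j\}$. By (9), the injective map $f\mapsto(\bar\nu_lo_l(f))_l$ sends this subspace into $\ker\Gamma$. Therefore $N\ge2(k+d)+(k-d)\ge3k$. □

**Remark 3.1** For $k=1$ both theorems give the classical number three. For every $k\ge2$, an optimal cycle must give up complex linearity, as the PTS sweep does.

## 4 The optimal convergence factor per real product

We now drop stationarity and no longer require $A$ to be close to $I$. Put $y_{-1}=p$ and $y_0=q$. A *scheme with $N$ products* computes

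$$y_j=(a_jW+c_jT)w_j,\qquad w_j\in\operatorname{span}_{\mathbb R}\{y_{-1},\dots,y_{j-1}\},\quad 1\le j\le N,$$

and returns $x_N=u+iv$ with $u,v\in\operatorname{span}_{\mathbb R}\{y_{-1},\dots,y_N\}$. A *scheme with $N$ solves* may use the more general steps

$$y_j=Ww_j+Tw_j',\qquad w_j,w_j'\in\operatorname{span}_{\mathbb R}\{y_{-1},\dots,y_{j-1}\}. \tag{10}$$

In the original variables, (10) takes two matrix–vector products and one solve with $M$. A scheme is *fixed* if its coefficients do not depend on the data. For $\kappa>1$ we write

$$\gamma(\kappa)=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{1/2}.$$

### 4.1 One product per solve

The second product in (10) is almost never needed. The reason is a recursive version of the fact that a matrix pencil with distinct real eigenvalues has the smallest possible tensor rank [12]. The perturbation step follows the idea of approximate bilinear algorithms [4].

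**Lemma 4.1** *Given a fixed scheme with $N$ solves and $R,\varepsilon>0$, there is a fixed scheme with $N+1$ products whose output differs from that of the given scheme by at most $\varepsilon\|b\|$ whenever $\|W\|,\|T\|\le R$.*

*Proof* Write (10) as $y_j=\sum_{l<j}G_{jl}y_l$, with formal real combinations $G_{jl}$ of $W,T$, and put $G_j=G_{j,j-1}$. The output depends continuously on the coefficients, uniformly for $\|W\|,\|T\|\le R$ and $\|b\|=1$. After a small perturbation we may therefore assume that $G_1,\dots,G_N$ are pairwise independent and nonzero. Choose $G_0$ independent of each of them.

Set $w_0=y_{-1}$ and compute $G_0w_0$. Suppose that $y_{-1},\dots,y_{j-1}$ and the products $G_lw_l$, $0\le l<j$, are available, where $w_l$ is $y_{l-1}$ plus a combination of earlier $y$'s. Then

$$y_j=G_jy_{j-1}+\sum_{l=0}^{j-1}G_l'w_l$$

for suitable real combinations $G_l'$. Expand $G_l'=\lambda_lG_j+\mu_lG_l$ and set $w_j=y_{j-1}+\sum_{l<j}\lambda_lw_l$. This gives

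$$y_j=G_jw_j+\sum_{l=0}^{j-1}\mu_lG_lw_l,$$

which needs one new product. □

### 4.2 The lower bound

We construct a family of matrices for which $W+iT$ and $W-iT$ become singular at the same complex parameter. This lets us estimate a $2\times2$ minor of the residual map instead of a single entry.

**Lemma 4.2** *Let $\Omega\subset\mathbb C\setminus\{0\}$ be convex. Suppose that $z\in\Omega$ and a complex symmetric $2\times2$ matrix $B$ with $F(B)\subset\Omega$ satisfy*

$$z\,(B^{-1})_{11}=1/\kappa,\qquad\kappa>1. \tag{11}$$

*Put $\gamma=\gamma(\kappa)$. For every $N$ there is a system (1) of order $16N+32$, with $F(A)\subset\Omega$ and $b\ne0$, on which every scheme with $N$ solves satisfies*

$$\|b-Ax_N\|\ge\sqrt{(1-\gamma)/2}\;\gamma^{N+2}\|b\|. \tag{12}$$

*The coefficients of the scheme may depend arbitrarily on $A$ and $b$.*

*Proof* Define real polynomial matrices $W(s),T(s)$ by

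$$A(s)=W(s)+iT(s)=\begin{pmatrix}z(1-s^2)+b_{11}s^2&b_{12}s\\ b_{12}s&b_{22}\end{pmatrix}. \tag{13}$$

For $s\in[-1,1]$, this is the compression of $z\oplus B$ to the orthonormal vectors $(\sqrt{1-s^2},s,0)^T$ and $(0,0,1)^T$. Hence $F(A(s))\subset\Omega$. By (11), $\det B=\kappa zb_{22}$, so

$$\det A(s)=zb_{22}\big(1+(\kappa-1)s^2\big).$$

The determinant of $W(s)-iT(s)$ has the conjugate coefficients. Both therefore vanish at $s_0=i/\sqrt{\kappa-1}$. The $4\times4$ matrix $\mathcal A(s_0)$ from (2) is similar to the direct sum of the two matrices $W(s_0)\pm iT(s_0)$. So there is $U\in\mathbb C^{4\times2}$ with $U^*U=I$ and $U^*\mathcal A(s_0)=0$.

Fix any coefficients of a scheme with $N$ solves and apply it to $A(s)$. The stacked vector $y=(y_{-1};\dots;y_N)$ satisfies $L(s)y=K(p;q)$, where $L(s)$ is unit lower triangular and $K$ is constant. In real form the residual is

$$(p;q)-C(s)y=E(s)(p;q),\qquad E=I-CL^{-1}K.$$

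All blocks of $C$, and all off-diagonal blocks of $L$, are real combinations of $W(s)$ and $T(s)$. Set

$$f(s)=\det\big(U^*E(s)U\big)=\det\begin{pmatrix}L(s)&KU\\ U^*C(s)&I_2\end{pmatrix}.$$

Then $f(s_0)=1$, because $U^*\mathcal A(s_0)=0$.

To bound the degree, give weight one to the $N+2$ columns belonging to the first coordinates of the $y_j$. Give weight one also to the first row of each of the $N$ equations (10), and to the last two rows. All other weights are zero. By (13), the degree of each entry is at most the sum of its row and column weights. Hence $\deg f\le m:=2N+4$. The same argument with one bordering row shows that the entries of $E$ have degree at most $m-1$.

Now $s_0=(\zeta_0+\zeta_0^{-1})/2$ for $\zeta_0=-i\gamma$. Apply Cauchy's formula at $\zeta_0$ to the polynomial $\zeta^mf((\zeta+\zeta^{-1})/2)$. Since $|f|\le\frac12\|E\|_F^2$, we obtain

$$(1-\gamma)\gamma^m\le\frac1\pi\int_0^\pi|f(\cos\theta)|\,d\theta\le\frac1{2\pi}\int_0^\pi\|E(\cos\theta)\|_F^2\,d\theta=\frac1{2m}\sum_{l=1}^m\|E(s_l)\|_F^2. \tag{14}$$

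Here $s_l=\cos\frac{(2l-1)\pi}{2m}$. The last equality is Gauss–Chebyshev quadrature, which is exact up to degree $2m-1$.

Let $A$ be the direct sum of four copies of each $A(s_l)$. On these four copies, let $b$ equal $e_1,e_2,ie_1,ie_2$. This system has order $8m$ and does not depend on the scheme. For every choice of coefficients, $\|b\|^2=4m$ and $\|b-Ax_N\|^2=\sum_l\|E(s_l)\|_F^2$. Thus (14) yields (12). □

### 4.3 The upper bound

For $\kappa\ge1$ and $\omega=1+i\eta$ with $\eta\in\mathbb R$, define

$$\Lambda(\kappa,\omega)=\{z\ne0:\ \operatorname{Re}(\omega z)\ge1,\ \operatorname{Re}(\omega\kappa/z)\ge1\}.$$

This is the intersection of a half-plane with a disc, so it is convex. From now on a triangle is a convex hull of three points that are not all equal; segments are included.

**Lemma 4.3** *Let $\kappa>1$, and let $\Delta\subset\Lambda(\kappa,\omega)$ be a triangle. There are a constant $C$ and, for every $N$, a fixed scheme with $N$ products such that*

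$$\|b-Ax_N\|\le C\gamma(\kappa)^N\|b\|$$

*for all systems (1) with $F(A)\subset\Delta$.*

*Proof* The matrices $W,T$ are uniformly bounded on this class. By Lemma 4.1, it suffices to construct schemes with $N$ solves, and we may assume $N\ge4$. Write $\gamma=\gamma(\kappa)$.

The nonzero boundary points of the disc are $z=\kappa\omega/(1+iy)$ with $y\in\mathbb R$. Such a point satisfies $\operatorname{Re}(\omega z)\ge1$ exactly when

$$(y-\kappa\eta)^2\le t^2,\qquad t:=\sqrt{(\kappa-1)(1+\kappa\eta^2)}.$$

Hence $\Lambda(\kappa,\omega)$ is the convex hull of the arc

$$\Big\{\frac{\sigma}{\xi-\tau}:-1\le\tau\le1\Big\},\qquad\xi=\frac{\kappa\eta-i}{t},\quad\sigma=\frac{\kappa\omega}{it}.$$

The point $\xi$ is not real, and

$$\frac{\kappa-1}{\kappa}(\operatorname{Re}\xi)^2+(\kappa-1)(\operatorname{Im}\xi)^2=1.$$

This ellipse has semi-axes $(\gamma^{-1}\pm\gamma)/2$, so $\xi=(\zeta+\zeta^{-1})/2$ with $|\zeta|=\gamma$. In terms of the Chebyshev polynomials $C_j$,

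$$\frac1{\xi-\tau}=\frac{2\zeta}{1-\zeta^2}\Big(1+2\sum_{j\ge1}\zeta^jC_j(\tau)\Big),\qquad-1\le\tau\le1. \tag{15}$$

Next we use the dilation of a matrix with field of values in a triangle, which goes back to Mirman [13]. The barycentric coordinates of $\Delta$ (two of them for a segment) are affine functions of $(\operatorname{Re}z,\operatorname{Im}z)$. Evaluated at $(W,T)$, they give positive semidefinite matrices. Writing each vertex as a convex combination of points of the arc, we obtain finite sums

$$I=\sum_jL_j,\qquad A=\sum_j\frac{\sigma}{\xi-\tau_j}L_j,\qquad L_j\succeq0,\quad\tau_j\in[-1,1].$$

Each $L_j$ is a fixed real combination of $I,W,T$. Let $V$ be the block column with blocks $L_j^{1/2}$, and put

$$D=\operatorname{diag}(\tau_jI),\qquad\Pi=I-VV^T,\qquad H=\Pi D\Pi.$$

Then $V^TV=I$, $A=\sigma V^T(\xi I-D)^{-1}V$, and $H$ is real symmetric with $\|H\|\le1$. Block inversion gives

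$$\sigma A^{-1}b=\xi b-V^TDVb-V^TD(\xi I-H)^{-1}\Pi DVb.$$

Set $g'=\Pi DVp$ and $g''=\Pi DVq/\operatorname{Im}\xi$. Then $\Pi DVb=(\xi I-H)g''+g$, where

$$g=g'-\big((\operatorname{Re}\xi)I-H\big)g''$$

is a *real* vector in the range of $\Pi$. Therefore

$$\sigma A^{-1}b=\xi b-V^TDVb-V^TDg''-V^TD(\xi I-H)^{-1}g. \tag{16}$$

The square roots are never computed. We store a real vector $h=(L_j^{1/2}h_j)_j$ through its components $h_j$. In this representation, multiplication by $V$ or $D$ is free. The vector $V^TDh=\sum_j\tau_jL_jh_j$ costs one step (10), and that step also yields $\Pi Dh=Dh-VV^TDh$.

Three steps thus give $g$ and the first three terms on the right of (16). The other $N-3$ steps give $V^TDH^jg$ for $0\le j\le N-4$. Define $x_N$ by replacing $(\xi I-H)^{-1}$ in (16) with the partial sum of (15) of degree $N-4$, evaluated at $H$. The truncation error has norm $O(\gamma^N)$. Moreover $\|g\|=O(\|b\|)$ and $\|A\|\le|\sigma|/|\operatorname{Im}\xi|$, with constants depending only on $\kappa$ and $\omega$. The estimate follows. □

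### 4.4 Ellipses and triangles

Let $0\notin\Omega$. If $\Omega$ is a closed elliptical disc with nonempty interior and foci $f_1,f_2$, let $z_0$ be its first point on the ray from $0$ that bisects the angle between $f_1$ and $f_2$. Define

$$\kappa(\Omega)=\frac{|f_1f_2|}{|z_0|^2}. \tag{17}$$

If $\Omega$ is a triangle with vertices $z_1,z_2,z_3$, put $\Omega'=\operatorname{conv}\{1/z_1,1/z_2,1/z_3\}$ and define

$$\frac1{\kappa(\Omega)}=\min\{zz':\ z\in\Omega,\ z'\in\Omega',\ zz'\in(0,\infty)\}. \tag{18}$$

The minimum exists because both sets are compact and exclude $0$. It resembles the product of the field-of-values bounds for $A$ and $A^{-1}$ in Starke's GMRES estimate [17].

**Theorem 4.1** *Let $\Omega$ be an elliptical disc or a triangle as above. Then $\kappa=\kappa(\Omega)>1$. With $\gamma=\gamma(\kappa)$, the following hold for every $N$.*

*(a) Some fixed scheme with $N$ products satisfies $\|b-Ax_N\|\le C_\Omega\gamma^N\|b\|$ for all systems (1) with $F(A)\subset\Omega$. The constant depends only on $\Omega$.*

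*(b) On some such system of order $16N+32$, every scheme with $N$ products or $N$ solves satisfies (12), however its coefficients are chosen.*

*Proof* We rescale $\Omega$ by a complex factor and verify the hypotheses of Lemmas 4.2 and 4.3 with the same $\kappa$.

*Triangles.* Let $z,z'$ attain (18), and rescale so that $z=1$. Then $\Omega$ and $\kappa\Omega'$ both contain $1$, and no product of a point of $\Omega$ with a point of $\kappa\Omega'$ lies in $(0,1)$.

We claim that $-1$ is outside the closed convex cone generated by the six numbers $z_j-1$ and $\kappa/z_j-1$. Otherwise $-1=d_1+d_2$, where $1+\varepsilon d_1\in\Omega$ and $1+\varepsilon d_2\in\kappa\Omega'$ for all small $\varepsilon>0$. Put $\varepsilon'=\varepsilon$ if $d_1$ is real, and otherwise put

$$\varepsilon'=\frac{\varepsilon\operatorname{Im}d_1}{\operatorname{Im}d_1-\varepsilon\operatorname{Im}(d_1d_2)}.$$

Then $(1+\varepsilon d_1)(1+\varepsilon'd_2)$ is real and equals $1-\varepsilon+O(\varepsilon^2)$, a contradiction.

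Separating $-1$ from the cone gives $\omega$ with $\operatorname{Re}\omega=1$ such that $\operatorname{Re}(\omega z_j)\ge1$ and $\operatorname{Re}(\omega\kappa/z_j)\ge1$ for all $j$. Hence $\Omega\subset\Lambda(\kappa,\omega)$.

Clearly $\kappa\ge1$. If $\kappa=1$, then adding $\operatorname{Re}(\omega z_j)\ge1$ and $\operatorname{Re}(\omega\bar z_j)\ge|z_j|^2$ gives $|z_j-1|^2\le0$ for all $j$. This is excluded, so $\kappa>1$ and Lemma 4.3 applies.

By minimality, $z'$ lies on a side of $\Omega'$, say $z'=\cos^2\theta/z_1+\sin^2\theta/z_2$. A real orthogonal similarity of $\operatorname{diag}(z_1,z_2)$ then gives a matrix $B$ with $(B^{-1})_{11}=z'$. This is (11).

*Ellipses.* Rescale so that $z_0=1$. Then $f_1f_2=\kappa$. If $\Omega$ has centre $z_c$, semi-axes $a\ge c>0$ and inclination $\varphi$, put

$$B=z_cI+e^{i\varphi}\begin{pmatrix}a&ic\\ ic&-a\end{pmatrix}.$$

The eigenvalues of $B$ are $f_1,f_2$, and $y^TBy$ traces $\partial\Omega$ as $y$ runs over the real unit vectors. So $F(B)=\Omega$, and after a real rotation

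$$B=\begin{pmatrix}\kappa+d^2&d\\ d&1\end{pmatrix}$$

for some $d\in\mathbb C$. In particular $(B^{-1})_{11}=1/\kappa$.

The positive real axis meets the focal segment, which lies in the interior of $\Omega$. The supporting half-plane at $1$ therefore has the form $\operatorname{Re}(\omega z)\ge1$ with $\operatorname{Re}\omega=1$. The matrix $\operatorname{Re}(\omega B)-I$ is positive semidefinite and its $(2,2)$ entry is zero, so $\operatorname{Re}(\omega d)=0$. Writing $d=i\mu|\omega|/\omega$ with $\mu$ real, we find

$$\operatorname{Re}(\omega B)-I=\operatorname{diag}(\kappa-1-\mu^2,\,0).$$

This matrix is nonzero because $\Omega$ has interior points. Hence $\kappa>1+\mu^2$, and (11) holds with $z=1$.

Let $B'$ be obtained from $B$ by replacing $\mu$ with $\sqrt{\kappa-1}$. Then $\operatorname{Re}(\omega B')=I$, so $B'$ is normal. Its eigenvalues satisfy $\operatorname{Re}(\omega\zeta_j)=1$ and $\zeta_1\zeta_2=\kappa$. It follows that

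$$\Delta=\operatorname{conv}\{\kappa,\zeta_1,\zeta_2\}\subset\Lambda(\kappa,\omega).$$

Finally, $B$ is the compression (13) of $\kappa\oplus B'$ with $s=\mu/\sqrt{\kappa-1}$. Thus $\Omega\subset\Delta$, and Lemma 4.3 applies. □

**Remark 4.1** The schemes in (a) use a different combination of $W$ and $T$ at each step. Restarting one of them costs three products for the new residual. So every factor larger than $\gamma$ is attained with a finite list of matrices, independent of $n$ and of the required accuracy. Unlike the coefficients of ATS, those produced by Lemma 4.1 can be large, and we make no claim about rounding errors.

## 5 Examples and consequences for the inexact PTS method

We return to a general preconditioner $M$, so $\Omega$ now encloses $F(M^{-1/2}AM^{-1/2})$. By Theorem 4.1, reducing the residual by a factor $\varepsilon$ takes

$$\frac{\ln(1/\varepsilon)}{\operatorname{artanh}\big(\kappa(\Omega)^{-1/2}\big)}+O_\Omega(1)$$

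real products in the worst case.

Suppose that both PTS subsystems are solved by PCG with multiples of $M$. This is natural under the rule $\alpha\beta=1$ of [11], which makes the two subsystem matrices proportional. Started from zero, inexact PTS and its minimum residual variant are then schemes in the sense of Sect. 4. No choice of parameters, step lengths or inner tolerances can beat the count above.

**Example 5.1** For the disc $|z-1|\le\delta$ with $0<\delta<1$, formula (17) gives

$$\kappa=(1-\delta)^{-2},\qquad\gamma^2=\frac{\delta}{2-\delta}.$$

For comparison, let $A$ be diagonal with $n>k$ equally spaced eigenvalues on the boundary circle, and let $b=(1,\dots,1)^T$. After $k$ steps, a complex Krylov method has residual $\sum_{j\le k}c_j(I-A)^jb$ with $\sum_jc_j=1$. Its squared relative norm is $\sum_j|c_j|^2\delta^{2j}\ge(1-\delta^2)\delta^{2k}$.

With Gauss's formula, such a method therefore needs asymptotically at least

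$$\frac32\Big(1+\frac{\ln(2-\delta)}{\ln(1/\delta)}\Big)$$

times the optimal number of products. This ratio always exceeds $3/2$ and tends to $3$ as $\delta\to1$. Table 1 evaluates the two formulas.

**Table 1** Asymptotic worst-case number of real products per decimal digit for Example 5.1

| $\delta$ | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Complex Krylov with Gauss's formula (at least) | 3.00 | 9.97 | 65.6 | 687 |
| Optimum | 1.56 | 4.19 | 22.9 | 230 |

**Example 5.2** Let $W\succeq M$, $T\succeq0$ and $W+T\preceq\chi M$ with $\chi>1$. This is a quantitative form of the standing assumption of [11]. The set $\Omega$ is the triangle with vertices $1$, $\chi$ and $1+i(\chi-1)$. On the rays with arguments $\theta$ and $-\theta$, the points of $\Omega$ and $\Omega'$ nearest to $0$ satisfy

$$1/|z|=\cos\theta,\qquad1/|z'|=\chi\cos\theta+(\chi-2)\sin\theta.$$

Maximizing the product over $0\le\tan\theta\le\chi-1$ gives

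$$\kappa=\begin{cases}\chi,&\chi\le2,\\ \frac12\big(\chi+\sqrt{\chi^2+(\chi-2)^2}\big),&\chi\ge2.\end{cases}$$

The subclass $T=0$ has $\kappa=\chi$. So the imaginary part does not affect the optimal factor when $\chi\le2$, and it never raises $\kappa$ by more than the factor $(1+\sqrt2)/2$.

**Example 5.3** Replace the PTS matrix $\alpha W+T$ by $M=\alpha W_0+T\succ0$, where $W_0,T\succeq0$ and $W_0\preceq W\preceq\chi W_0$ with $\chi\ge1$. For fixed $\alpha>0$, these conditions say exactly that the field of values lies in the triangle with vertices $1/\alpha$, $\chi/\alpha$ and $i$. By (18),

$$\kappa=\max_{0\le\theta\le\pi/2}(\alpha\cos\theta+\sin\theta)\Big(\frac\chi\alpha\cos\theta+\sin\theta\Big)=\frac{\chi+1+\sqrt{(\chi-1)^2+(\alpha+\chi/\alpha)^2}}2.$$

The best parameter is $\alpha=\sqrt\chi$, and it gives $\kappa=\chi+1$. For exact solves, $\chi=1$, we recover the constant $\gamma^2=3-2\sqrt2\approx0.172$ known from PGSOR [10].

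**Example 5.4** Assume only that $W,T\succeq0$ and $M\preceq W+T\preceq\chi M$. After multiplication by $1-i$, the enclosure is the trapezoid

$$1\le\operatorname{Re}z\le\chi,\qquad|\operatorname{Im}z|\le\operatorname{Re}z.$$

Lemma 4.2 applies with $z=1$, $B=\chi\begin{pmatrix}1&i\\ i&1\end{pmatrix}$ and $\kappa=2\chi$. The trapezoid lies in the triangle with vertices $1/2$ and $\chi\pm i(2\chi-1)$, which is contained in $\frac12\Lambda(10\chi,1)$. Hence the optimal factor lies between $\gamma(2\chi)$ and $\gamma(10\chi)$. We have not determined it exactly.

## 6 Concluding remarks

In the cost model of Sect. 2, real arithmetic changes the complexity of solving (1). Complex linear cycles need three real products per order of the iteration matrix. An alternating triangular splitting needs two per order and one more to start, and no cycle needs fewer. For fields of values in an ellipse or triangle not containing $0$, the best factor per real product is $\gamma(\kappa(\Omega))$, whether products or preconditioner solves are counted.

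Two questions remain open. One is the exact factor for other convex sets, beginning with the trapezoid of Example 5.4. The other is whether the factor of Theorem 4.1 can be approached by numerically stable short recurrences.
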